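# A short proof of the fixed-domain asymptotics of composite likelihood estimators for one-dimensional Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary Gaussian process observed at $n$ equispaced points of $[0,1]$. Up to a scale parameter, its correlation function is $1-|t|^s+r(t)$, where $0<s<3/2$ is known and $r$ is twice differentiable, with $r''$ bounded if $s\ge 1/2$. Bachoc and Lagnoux analyzed the composite likelihood estimator based on a fixed number of neighbors, with the scale either known or estimated in a compact set. They obtained an explicit leading error term of order $n^{-s}$ for $s<1/2$, and an error bound of order $n^{-1/2}$ for $s\ge1/2$. We derive both of their theorems from one algebraic identity, which expresses the estimator through finitely many empirical second moments and semivariogram values. A single argument covers both ranges of $s$, both estimation problems and any fixed non-zero number of neighbors. It also strengthens the joint estimation results from bounds in probability to bounds in mean square. Separately, we show that the non-degeneracy condition assumed by Bachoc and Lagnoux for $s<1/2$ always holds.

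**Keywords:** Gaussian process, composite likelihood, semivariogram, quadratic variations, non-Gaussian limit, fixed-domain asymptotics.

## 1 Introduction

When a Gaussian process is sampled more and more densely in a bounded domain, only certain functions of its covariance parameters, called microergodic, can be estimated consistently [13]. In the Matérn model with known smoothness and dimension at most three, the microergodic parameter is the variance times a power of the scale [16]. Its maximum likelihood estimator is asymptotically Gaussian at rate $n^{1/2}$ [12, 15]; see [6] for a recent general theory.

The full likelihood is expensive to evaluate. Following Vecchia [14], it is often replaced by a product of conditional densities, each involving a few neighboring observations. For the exponential covariance function, fixed-domain results on estimators of this type appear in [2, 4]. Neighborhoods that grow with $n$ are studied in [11, 17].

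Bachoc and Lagnoux [3] treated a fixed number of neighbors on a regular one-dimensional grid, for correlation functions of the form $1-|t|^s$ plus a smooth remainder, with $0<s<3/2$. They discovered that the composite likelihood estimator (CLE) changes behavior at $s=1/2$. For $s\ge 1/2$ its error is at most of order $n^{-1/2}$, whereas for $s<1/2$ a non-Gaussian term of order $n^{-s}$ appears. Their Theorem 3.3 concerns a known scale, and their Theorem 4.1 a scale estimated in a compact set.

The proofs in [3] are the only ones we know of. The first splits the covariance of two prediction errors into a main term and seven kinds of remainder, which are bounded in each range of $s$. The second expands an inverse covariance matrix to second order and then analyzes three squares and three cross products. It also uses the Hölder regularity of the paths and a result from [1]. In both problems, the case of a single neighbor needs its own proof.

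We prove both theorems at once, under the same assumptions, starting from the identity

$$
\Big(\sum_j u_jx_j\Big)^2=\Big(\sum_j u_j\Big)\sum_j u_jx_j^2-\frac12\sum_{j,l}u_ju_l(x_j-x_l)^2, \tag{1}
$$

which is checked by expanding $(x_j-x_l)^2$. Applied to the prediction errors, it separates the prediction weights from the data. We then subtract the expectation of (1) under the fitted model. The large terms cancel, so a first-order estimate of the weights is enough, and no covariance between prediction errors has to be computed.

The ingredients are standard, and our contribution is their combination. Identity (1) is a form of Lagrange's identity, and its expectation is the usual variogram formula of kriging [7]. Conditioning on the first point of a neighborhood, which produces the matrix $B$ below, is taken from [3]. The variance bound for quadratic variations is classical [1, 9, 10]. Handling an estimated scale through bounds that are uniform in the scale is familiar from maximum likelihood [12, 15]. All the estimates we need are proved here.

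Section 2 defines the estimator. Sections 3 and 4 state the results for a known and for an estimated scale, and Section 5 concludes. The appendix contains the proofs.

## 2 The setting and notation

Let $k$ be a stationary correlation function on $\mathbb R$ and let $\sigma_0,\alpha_0>0$. We observe $Y=\sigma_0Z$, where $Z$ is a centered Gaussian process on $[0,1]$ with covariance $k(\alpha_0(t-t'))$. Write $y_i=Y(i/n)$ and $z_i=Z(i/n)$ for $1\le i\le n$. The candidate covariance functions are $\sigma^2k(\alpha\,\cdot)$, with $\sigma^2>0$ and $\alpha$ in a compact set $A\subset(0,\infty)$. The set $A$ need not contain $\alpha_0$.

Fix the numbers $K,L\ge0$ of left and right neighbors, with $p=K+L\ge1$, and put $N=n-p$. The CLE $(\hat\sigma^2,\hat\alpha)$ maximizes the product, over $i=1,\dots,N$, of the conditional densities of $y_{i+K}$ given the other entries of $(y_i,\dots,y_{i+p})$.

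Define the following deterministic quantities, which depend on $n$ and $\alpha$:

$$
\Sigma=\big(k(\alpha(j-l)/n)\big)_{0\le j,l\le p},\qquad P=\Sigma^{-1},\qquad u_j=\frac{P_{Kj}}{\sqrt{P_{KK}}},\qquad m=\sum_{j=0}^pu_j .
$$

Under Condition 3.1 below, $\Sigma$ is invertible for large $n$ (Lemma A.1), and we consider only such $n$. Note that

$$
u^\top\Sigma u=(P\Sigma P)_{KK}/P_{KK}=1. \tag{2}
$$

Under the parameters $(\sigma^2,\alpha)$, the conditional variance of $y_{i+K}$ is $\sigma^2/P_{KK}$ and its prediction error is $\sum_jP_{Kj}y_{i+j}/P_{KK}$. The CLE therefore minimizes

$$
N\log(\sigma^2/P_{KK})+\sigma^{-2}\sum_{i=1}^N\Big(\sum_{j=0}^pu_jy_{i+j}\Big)^2 .
$$

Minimizing in $\sigma^2$ gives

$$
\frac{\hat\sigma^2}{\sigma_0^2}=Q(\hat\alpha),\qquad\text{where}\quad Q(\alpha)=\frac1N\sum_{i=1}^N\Big(\sum_{j=0}^pu_jz_{i+j}\Big)^2. \tag{3}
$$

Finally, we write $\|X\|=\mathbb E[X^2]^{1/2}$ and $I=\int_0^1Z(t)^2\,dt$.

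## 3 Estimation of the variance alone

### 3.1 The assumption and the limiting constant

We work under the assumption of [3].

**Condition 3.1.** *For some $0<s<3/2$, we have $k(t)=1-|t|^s+r(t)$, with $r$ twice differentiable and $r(0)=0$. If $s\ge1/2$, then $r''$ is bounded.*

The smoothness of $r$ is used only through the following bound, valid for $t$ and $h$ in any bounded set:

$$
|r(t+h)-2r(t)+r(t-h)|\le C|h|^{s+1/2}. \tag{4}
$$

Indeed, if $s<1/2$, the left side is $O(|h|)$ because $r$ is locally Lipschitz. If $1/2\le s<3/2$, it is $O(h^2)$ because $r'$ is Lipschitz.

Let $B$ be the matrix with entries $B_{jl}=j^s+l^s-|j-l|^s$ for $1\le j,l\le p$. It is positive definite (see Section A.1), and we write $b=B^{-1}$. For $K\ge1$, set

$$
\kappa=\kappa_{K,L}=\frac1{b_{KK}}\Big(\sum_{l=1}^pb_{Kl}\,l^s\Big)^2 .
$$

This is the constant written $(bCb)_{K,K}/b_{K,K}$ in [3]. For $K=0$, we exchange left and right and set $\kappa_{0,L}=\kappa_{L,0}$.

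### 3.2 Main results

**Theorem 3.2** (Theorem 3.3 of [3]). *Assume Condition 3.1, $K+L\ge1$, $\alpha_0=1$ and $A=\{1\}$.*

*(i) If $0<s<1/2$, then $n^s(\hat\sigma^2/\sigma_0^2-1)\to\kappa(I-1)$ in $L^2$, and*

$$
n^{2s}\operatorname{Var}\Big(\frac{\hat\sigma^2}{\sigma_0^2}\Big)\longrightarrow4\kappa^2\int_0^1(1-t)\big(1-t^s+r(t)\big)^2dt .
$$

*(ii) If $1/2\le s<3/2$, then $\operatorname{Var}(\hat\sigma^2/\sigma_0^2)=O(1/n)$.*

Part (i) gives the bound $O(n^{-2s})$ for the variance. When $\kappa\neq0$, it also gives the asymptotic equivalent stated in [3]. The requirement $\kappa\ne0$ is Condition 3.2 of [3], where it is proved for one-sided neighborhoods and checked numerically in other cases. The next proposition removes it. It is not used in the proofs of the two theorems.

**Proposition 3.3.** *If $0<s<1$ and $K+L\ge1$, then $\kappa>0$.*

Thus the limit $\kappa(I-1)$ in Theorem 3.2(i) has positive variance. Being bounded below, it is not Gaussian. For the smallest neighborhoods,

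$$
\kappa_{1,0}=\frac12,\qquad\kappa_{1,1}=\frac{(2-2^s)^2}{2(4-2^s)},\qquad\kappa_{2,0}=\frac{2^{s-1}}{4-2^s}.
$$

We therefore also recover Corollary 3.5 and Propositions 3.6 and 3.7 of [3].

## 4 Joint estimation of the variance and the scale

When the scale is also estimated, the target is $\sigma_0^2\alpha_0^s$, which is the microergodic parameter in the Matérn case.

**Theorem 4.1** (Theorem 4.1 of [3], in mean square). *Assume Condition 3.1 and $K+L\ge1$. Let $A\subset(0,\infty)$ be compact and let $\alpha_0>0$.*

*(i) If $0<s<1/2$, then*

$$
\left\|\frac{\hat\sigma^2\hat\alpha^s}{\sigma_0^2\alpha_0^s}-1-\kappa\,\frac{\hat\alpha^s}{n^s}\Big(\frac{\hat\alpha^s}{\alpha_0^s}\,I-1\Big)\right\|=o(n^{-s}).
$$

*(ii) If $1/2\le s<3/2$, then*

$$
\left\|\frac{\hat\sigma^2\hat\alpha^s}{\sigma_0^2\alpha_0^s}-1\right\|=O(n^{-1/2}).
$$

Markov's inequality gives the statements of [3], whose error terms are $o_{\mathbb P}(n^{-s})$ and $O_{\mathbb P}(n^{-1/2})$. The case $K+L=1$ corresponds to Proposition 4.2 there.

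**Remark 4.2.** The proof does not use the optimality of $\hat\alpha$. The theorem holds for any sequence of $A$-valued random variables $\hat\alpha$, with $\hat\sigma^2$ given by (3).

## 5 Concluding remarks

The exact decomposition (7) below explains both thresholds in $s$. The normalized prediction weights have a sum $m$ that need not vanish, so the prediction errors retain a trace of the level of the process. This contributes a term of order $m^2=O(n^{-s})$. The remainder comes from empirical semivariograms and boundary terms, and is $O(n^{-1/2})$. The two orders meet at $s=1/2$. The restriction $s<3/2$ makes the second differences of $a\mapsto|a|^s$ square summable.

Like [3], we have treated only regular designs in dimension one. Identity (1) does not depend on the dimension, so it may also be useful for random fields on grids.

## A Proofs

Condition 3.1 is assumed in Sections A.1 to A.3. The constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in $\alpha\in A\cup\{\alpha_0\}$.

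Let $\gamma_\alpha(j)=1-k(\alpha j/n)$ be the semivariogram at lag $j$. Since $r$ is even and $r(0)=0$, taking $t=0$ in (4) gives

$$
\gamma_\alpha(j)=(\alpha/n)^s|j|^s+O(n^{-s-1/2}),\qquad|j|\le p. \tag{5}
$$

### A.1 The prediction weights

**Lemma A.1.** *For $n$ large enough, $\Sigma$ is invertible for all $\alpha\in A$. Moreover,*

$$
u_j=O(n^{s/2})\quad(0\le j\le p),\qquad m^2=(\kappa+o(1))(\alpha/n)^s .
$$

*Proof.* A change of variable shows that $|t|^s=c_s\int_0^\infty(1-\cos t\xi)\,\xi^{-1-s}d\xi$ for some $c_s>0$. Hence, for non-zero $x\in\mathbb R^p$,

$$
x^\top Bx=c_s\int_0^\infty\Big|\sum_{j=1}^px_j(e^{\mathrm ij\xi}-1)\Big|^2\xi^{-1-s}d\xi>0 .
$$

So $B$ is positive definite.

Put $\varepsilon=(\alpha/n)^s$ and $v=(1-\gamma_\alpha(l))_{1\le l\le p}$. By (5), the Schur complement $G$ of the entry $\Sigma_{00}=1$ satisfies

$$
G_{jl}=\gamma_\alpha(j)+\gamma_\alpha(l)-\gamma_\alpha(j-l)-\gamma_\alpha(j)\gamma_\alpha(l)=\varepsilon\,(B_{jl}+o(1)),\qquad 1\le j,l\le p.
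$$

Thus $G$ and $\Sigma$ are invertible for large $n$, and $G^{-1}=\varepsilon^{-1}(b+o(1))$. By block inversion, rows $1,\dots,p$ of $P$ form the matrix $(-G^{-1}v,\ G^{-1})$. For $K\ge1$, it follows that

$$
P_{Kj}=O(\varepsilon^{-1}),\qquad P_{KK}=\frac{b_{KK}+o(1)}{\varepsilon},\qquad\sum_{j=0}^pP_{Kj}=\sum_{l=1}^p(G^{-1})_{Kl}\,\gamma_\alpha(l)=\sum_{l=1}^pb_{Kl}\,l^s+o(1).
$$

Dividing by $\sqrt{P_{KK}}$ gives both estimates. The case $K=0$ follows because $\Sigma$ is invariant under $j\mapsto p-j$, so the weights for $(0,L)$ are those for $(L,0)$ in reverse order. ∎

### A.2 The empirical moments

For $0\le j,l\le p$, define

$$
M_j=\frac1N\sum_{i=1}^Nz_{i+j}^2,\qquad V_{jl}=\frac1{2N}\sum_{i=1}^N(z_{i+j}-z_{i+l})^2 .
$$

These random variables do not depend on $\alpha$. We use the formula $\operatorname{Cov}(X^2,X'^2)=2\operatorname{Cov}(X,X')^2$ for centered jointly Gaussian variables.

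**Lemma A.2.** *For $0\le j,l\le p$,*

$$
\|V_{jl}-\gamma_{\alpha_0}(j-l)\|=O(n^{-s-1/2}),\qquad\|M_j-M_0\|=O(1/n),\qquad\|M_0-I\|\to0 .
$$

*Proof.* Let $d=|j-l|$. The mean of $V_{jl}$ is $\gamma_{\alpha_0}(d)$. Two increments in $V_{jl}$ whose indices $i$ differ by $a$ have covariance

$$
g(a)=\gamma_{\alpha_0}(a+d)-2\gamma_{\alpha_0}(a)+\gamma_{\alpha_0}(a-d).
$$

We have $\big||a+d|^s-2|a|^s+|a-d|^s\big|\le C(1+|a|)^{s-2}$, by Taylor's formula for $|a|>2p$ and by enlarging $C$ for the other integers $a$. Bounding the contribution of $r$ by (4), we get

$$
|g(a)|\le Cn^{-s}\big((1+|a|)^{s-2}+n^{-1/2}\big),\qquad |a|<N.
$$

Since $2s-4<-1$,

$$
\operatorname{Var}(V_{jl})=\frac1{2N^2}\sum_{i,i'=1}^Ng(i-i')^2\le\frac{C}{n^{2s+1}}\sum_{|a|<N}\Big((1+|a|)^{2s-4}+\frac1n\Big)=O(n^{-2s-1}).
$$

Next, $N(M_j-M_0)$ is a sum of at most $2p$ terms $\pm z_i^2$, each of norm $\sqrt3$. This gives the second estimate.

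Finally, $M_0$ differs by $O(1/n)$ in norm from the Riemann sum $n^{-1}\sum_{i=1}^nZ(i/n)^2$. This sum converges to $I$ in $L^2$ because $t\mapsto Z(t)^2$ is continuous in $L^2$: indeed $\|Z(t)^2-Z(t')^2\|^2=4-4k(\alpha_0(t-t'))^2$. ∎

### A.3 Proof of Theorems 3.2 and 4.1

Let $\alpha\in A$ and $\theta=(\alpha/\alpha_0)^s$. Apply (1) with $x_j=z_{i+j}$ and average over $i$. Also substitute $\Sigma_{jl}=1-\gamma_\alpha(j-l)$ in (2). This gives the two identities

$$
Q(\alpha)=m\sum_ju_jM_j-\sum_{j,l}u_ju_lV_{jl},\qquad 1=m^2-\sum_{j,l}u_ju_l\,\gamma_\alpha(j-l). \tag{6}
$$

Multiplying the first by $\theta$ and subtracting the second, we obtain

$$
\theta Q(\alpha)-1=m^2(\theta M_0-1)+R(\alpha), \tag{7}
$$

where

$$
R(\alpha)=\theta\sum_jmu_j(M_j-M_0)-\sum_{j,l}u_ju_l\big(\theta V_{jl}-\gamma_\alpha(j-l)\big).
$$

By Lemma A.1, $mu_j=O(1)$ and $u_ju_l=O(n^s)$. By (5), $\gamma_\alpha(j-l)=\theta\gamma_{\alpha_0}(j-l)+O(n^{-s-1/2})$. Hence

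$$
|R(\alpha)|\le C\Big(\sum_j|M_j-M_0|+n^s\sum_{j,l}|V_{jl}-\gamma_{\alpha_0}(j-l)|+n^{-1/2}\Big).
$$

For the main term of (7), Lemma A.1 gives

$$
\big|m^2(\theta M_0-1)-\kappa(\alpha/n)^s(\theta I-1)\big|\le Cn^{-s}|M_0-I|+o(n^{-s})(1+I).
$$

The right sides of these two inequalities do not depend on $\alpha$, so both inequalities hold at $\alpha=\hat\alpha$. By Lemma A.2, the right sides have norms $O(n^{-1/2})$ and $o(n^{-s})$ respectively. With (3), we conclude that for every $0<s<3/2$,

$$
\left\|\frac{\hat\sigma^2\hat\alpha^s}{\sigma_0^2\alpha_0^s}-1-\kappa\,\frac{\hat\alpha^s}{n^s}\Big(\frac{\hat\alpha^s}{\alpha_0^s}\,I-1\Big)\right\|=O(n^{-1/2})+o(n^{-s}). \tag{8}
$$

If $s<1/2$, the right side of (8) is $o(n^{-s})$. If $s\ge1/2$, it is $O(n^{-1/2})$, and so is the norm of the term containing $\kappa$, since $\hat\alpha$ is bounded. This proves Theorem 4.1.

Theorem 3.2 is the case $\hat\alpha=\alpha_0=1$. Indeed, convergence in $L^2$ implies convergence of the variances, and

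$$
\operatorname{Var}(I)=2\int_0^1\!\!\int_0^1k(t-t')^2\,dt\,dt'=4\int_0^1(1-t)\,k(t)^2\,dt .\qquad∎
$$

### A.4 Proof of Proposition 3.3

We may assume $K\ge1$. We identify $\sum_lb_{Kl}l^s$ as a mass of an energy-maximizing measure of the type studied by Björck [5]. The positivity of these masses is Theorem 4.3 of Fan [8], whose concavity argument we reproduce.

Let $\pi$ be a probability vector on $\{0,\dots,p\}$ that maximizes $\sum_{j,l}\pi_j\pi_l|j-l|^s$, and put $U(t)=\sum_l\pi_l|t-l|^s$. Moving mass from a support point $l$ to a point $j$ changes the energy at the initial rate $2(U(j)-U(l))$. So every support point maximizes $U$ over $\{0,\dots,p\}$.

Suppose that $\pi_j=0$. If $j$ lies between two consecutive support points, then $U$ is strictly concave between them because $s<1$, and $U(j)$ exceeds their common value. Otherwise the whole support lies on one side of $j$, and $U(j)$ exceeds the value at the nearest support point. Both cases contradict maximality. Hence all the $\pi_j$ are positive, and $U$ is constant on $\{0,\dots,p\}$.

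The expression $j^s+l^s-|j-l|^s$ vanishes at $l=0$. Therefore, for $1\le j\le p$,

$$
\sum_{l=1}^pB_{jl}\pi_l=\sum_{l=0}^p\big(j^s+l^s-|j-l|^s\big)\pi_l=j^s+U(0)-U(j)=j^s .
$$

Multiplying by $b$ gives $\sum_lb_{Kl}l^s=\pi_K$, so that $\kappa=\pi_K^2/b_{KK}>0$. ∎
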